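# The Number of Pricing Calls Needed for a Basis Certificate of Infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen showed that a Farkas certificate for an infeasible linear program can be converted into a basis certificate in strongly polynomial time. His method reads every column. We ask what the conversion costs in column generation, where columns are available only through an exact pricing oracle.

For $m$ rows and integer columns with entries of absolute value at most $U$, we give a deterministic polynomial-time method that makes $O(m^2\log(2mU)/\log m)$ pricing calls. For $m^3\le U\le 2^m$ this is optimal up to a constant factor, even among randomized methods. For 0/1 columns the method makes $O(m^2)$ calls, and we prove that $\Omega(m^{3/2}/\log^{5/2}m)$ are necessary. The same lower bounds hold for finding any Farkas certificate from scratch. They are worst-case bounds: the hard problems are infeasible by an exponentially small margin, and the oracle may break ties unfavourably.

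**Keywords:** linear programming, infeasibility, basis identification, column generation, oracle complexity

## 1. Introduction

An infeasible linear program (LP) has two kinds of certificate. One is a vector provided by Farkas's lemma. The other is a basis with a tableau row that exhibits the contradiction. Andersen [1] defined the second kind precisely and showed that at most $m$ pivots lead from the first kind to the second.

One of the reasons given in [1] for wanting certificates is column generation. However, each pivot of the conversion contains a ratio test over all columns, and in column generation the columns are not at hand. One can only submit a price vector and receive a column of largest price. This raises the question studied here: *how many pricing calls does the conversion need?*

The question also has a geometric meaning. If the LP has a convexity row, then a Farkas certificate is a hyperplane separating a point from a polytope, and a basis certificate is a separating *facet*. Turning the former into the latter with an optimization oracle is the tilting step in the method of local cuts [2, 3].

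Polynomial bounds are classical [8], and exact solutions and certificates in oracle models are studied in [6, 9]. A ratio test can be carried out by the discrete Newton method [13]. For 0/1 columns, the accelerated version of Dadush, Koh, Natura and Végh [5] takes $O(m\log m)$ calls. Applying it to every ratio test gives $O(m^2\log m)$ calls, which is the best bound we can extract from the literature.

On the other side, the lower bounds of Nemirovski and Yudin [12] place no integrality restriction on the answers. The quadratic bound of Maass and Turán [11] concerns an oracle that may return any counterexample. We know of no superlinear lower bound for exact pricing over columns with small integer entries.

We obtain the following bounds on the number of calls.

| Columns | Sufficient (deterministic) | Necessary (also randomized) |
|---|---|---|
| Integer, with $m^3\le U\le 2^m$ | $O(m^2\log U/\log m)$ | $\Omega(m^2\log U/\log m)$ |
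| 0/1 | $O(m^2)$ | $\Omega(m^{3/2}/\log^{5/2}m)$ |

In particular, for entries of size $m^3$ the answer is $\Theta(m^2)$. For 0/1 columns a gap remains. The lower bounds extend to the problem of finding any separating hyperplane. Thus exact separation over a 0/1 polytope can require a superlinear number of optimizations.

The paper is organized as follows. Section 2 fixes the model and collects three tools. Section 3 develops the conversion method and Section 4 proves the lower bounds. Section 5 treats dual infeasibility, which turns out to be much cheaper. Section 6 discusses the results and Section 7 concludes.

## 2. Notation and theory

We consider

$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A$ is an integer matrix with $m\ge 2$ rows, rank $m$, and entries of absolute value at most $U$. The vector $b$ is rational. Logarithms are binary, $e_i$ is a unit vector, $e$ is the all-ones vector, and

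$$\lambda:=m\log(2mU).$$

A *Farkas certificate* is a vector $y$ with $A^Ty\le0$ and $b^Ty>0$.

**Definition 2.1** ([1]). A nonsingular $m\times m$ submatrix $B$ of $A$ is a *basis certificate* of primal infeasibility if $e_i^TB^{-1}A\ge0$ and $e_i^TB^{-1}b<0$ for some $i$.

**Definition 2.2.** The *pricing call* $\mathrm{price}(y)$ returns a column $a$ of $A$ that maximizes $a^Ty$.

An algorithm is given $m$, $U$ and $b$, and it can access $A$ only by pricing calls. It must work for every way of breaking ties. In the *conversion problem* it also receives a rational Farkas certificate $y^*$, and it must output a basis certificate.

**Lemma 2.1.** *Any set of linearly independent columns can be extended to a basis with at most $2m$ calls.*

**Proof:** Take $w\ne0$ orthogonal to the known columns. Since $A$ has rank $m$, one of $\mathrm{price}(w)$ and $\mathrm{price}(-w)$ has positive price and is therefore outside their span. Repeat. □

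The next lemma is Goemans's lemma (see [13]) with a general ratio.

**Lemma 2.2.** *Let $R\ge2$ be an integer and $z\in\mathbb R^m$. If columns $a_1,\dots,a_N$ satisfy $z^Ta_i\ge R\,z^Ta_{i+1}>0$ for all $i<N$, then $N=O(m+\lambda/\log R)$.*

**Proof:** The system $(a_i-Ra_{i+1})^Tz'\ge0$ $(i<N)$, $a_N^Tz'=1$ is feasible. By Cramer's rule it has a solution with entries of absolute value at most $(2mRU)^m$. Hence $R^{N-1}\le a_1^Tz'\le mU(2mRU)^m$. □

**Lemma 2.3.** *Given $m-k$ independent integer vectors with entries of absolute value at most $mU$, where $k\ge1$, one can find in polynomial time an integer vector $u\ne0$ orthogonal to them with*

$$\log\|u\|=O\big(\sqrt m+\lambda/\sqrt m+\lambda/k\big).$$

**Proof:** Let $\ell=\min(k,\lceil\sqrt m\rceil)$. Choose $m-k+\ell$ coordinates on which the given vectors remain independent. The integer vectors supported there and orthogonal to the given ones form a lattice of dimension $\ell$. By Hadamard's inequality its determinant $D$ is at most $(m^{3/2}U)^m$. Basis reduction [10] finds a nonzero lattice vector of length at most $2^{(\ell-1)/4}D^{1/\ell}$. □

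## 3. Primal infeasible linear programs

As in [1], we move the certificate along a line until one more column becomes tight, and repeat. The saving comes from two choices. The directions are short integer vectors, so the slopes in each ratio test lie in a small range. The Newton method looks ahead as in [5], but only by a small fraction of its step.

### 3.1. The ratio test

Suppose that $A^Ty\le0$, that $u$ is integer, and that $V:=\max_a a^Tu$ is positive. Call $\alpha\ge0$ *feasible* if $A^T(y+\alpha u)\le0$. One call decides this. Let $\alpha^*$ be the largest feasible value. A column with $a^Tu>0$ has the *root*

$$\beta(a):=-a^Ty/a^Tu\ \ge\ \alpha^*.$$

We want a column whose root equals $\alpha^*$. Fix an integer $R\ge2$.

**Algorithm 3.1.**

1. *procedure ratio-test* $(y,u)$
2. $a_0:=\mathrm{price}(u)$, $\gamma_1:=\beta(a_0)$. *If* $\gamma_1$ is feasible, *then return* $a_0$.
3. *for* $i=1,2,\dots$ *do*
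4. &emsp; $a_i:=\mathrm{price}(y+\gamma_iu)$, $\beta_i:=\beta(a_i)$.
5. &emsp; *If* $\beta_i$ is feasible, *then return* $a_i$.
6. &emsp; $\gamma':=\max\{0,\ \beta_i-(\gamma_i-\beta_i)/R\}$.
7. &emsp; *If* $\gamma'$ is infeasible, *then* $\gamma_{i+1}:=\gamma'$, *else* $\gamma_{i+1}:=\beta_i$.
8. *end for*

**Lemma 3.1.** *Algorithm 3.1 returns a column with root $\alpha^*$ after $O(m+\lambda/\log R+R\log V)$ calls.*

**Proof:** Put $g_i=a_i^Tu$ and $\beta_0=\gamma_1$. Each $\gamma_i$ is infeasible. Hence $g_i>0$ and

$$\alpha^*\le\beta_i<\gamma_i\le\beta_{i-1}.$$

A feasible root equals $\alpha^*$, so the output is correct.

The column $a_{i+1}$ has positive price at $\gamma_{i+1}$, and $a_i$ has the largest price at $\gamma_i$. Therefore

$$g_{i+1}(\gamma_i-\gamma_{i+1})<g_i(\gamma_i-\beta_i).$$

So the slopes decrease, and they decrease by a factor of at least $1+1/R$ whenever $\gamma'$ is infeasible. They are integers between $1$ and $V$, so this case occurs at most $R\log V$ times.

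Next let

$$D_i:=-a_i^T(y+\alpha^*u)=g_i(\beta_i-\alpha^*).$$

These numbers are nonincreasing, and positive until termination. If $\gamma'$ is feasible in iteration $i$, then

$$\beta_i-\alpha^*\le(\gamma_i-\beta_i)/R\le(\beta_{i-1}-\alpha^*)/R,$$

so $D_i\le D_{i-1}/R$. Lemma 2.2 with $z=-(y+\alpha^*u)$ bounds the number of these iterations. Each iteration makes at most three calls. □

### 3.2. Basis identification in the primal infeasible case

Take $R=\lceil m^{1/4}\rceil+1$.

**Algorithm 3.2.**

1. *procedure convert* $(b,y^*)$
2. Find a basis $B_0$ by Lemma 2.1. Set $\bar a:=B_0e$, $y:=y^*$, $S:=\emptyset$.
3. *while* $|S|<m-1$ *do*
4. &emsp; Find $u$ orthogonal to $S\cup\{\bar a\}$ by Lemma 2.3, signed so that $b^Tu\ge0$.
5. &emsp; $a:=$ *ratio-test* $(y,u)$, $y:=y+\beta(a)u$, $S:=S\cup\{a\}$.
6. *end while*
7. Choose a column $a$ of $B_0$ with $a^Ty<0$ and return $B:=[S,a]$.

Throughout, $y$ is a Farkas certificate and $S$ is an independent set of columns orthogonal to $y$. Indeed, $y\ne0$ and $B_0^Ty\le0$ give $\bar a^Ty<0$, so $S\cup\{\bar a\}$ is independent. Since $u\neq0$ and $\bar a^Tu=0$, some column of $B_0$ has positive slope, and the ratio test applies. The column it returns has $a^Tu>0$ and so lies outside the span of $S$. Finally, $b^Ty$ never decreases.

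On termination $e_m^TB^{-1}=y^T/(a^Ty)$ with $a^Ty<0$. Hence $B$ is a basis certificate.

The parameter $k$ of Lemma 2.3 runs from $m-1$ down to $1$, and $V\le mU\|u\|$. By Lemma 3.1 the total number of calls is of order

$$\sum_{k=1}^{m-1}\Big(m+\frac{\lambda}{\log m}+m^{1/4}\Big(\sqrt m+\frac{\lambda}{\sqrt m}+\frac\lambda k\Big)\Big)=O\Big(\frac{m\lambda}{\log m}\Big).$$

Each update of $y$ multiplies its common denominator by the integer $a^Tu$. Each $\gamma_i$ is formed from polynomially many roots and powers of $R$. Thus all numbers have polynomial length, and we have proved the following.

**Theorem 3.1.** *Algorithm 3.2 solves the conversion problem with $O(m^2\log(2mU)/\log m)$ pricing calls, regardless of the sizes of $b$ and $y^*$. Its running time is polynomial in $m$, $\log U$ and the encoding lengths of $b$ and $y^*$.*

## 4. Hard primal infeasible linear programs

The hard problems have columns $(x,1)$, where $x$ ranges over a set $X\subset\mathbb Z^d$ and $d=m-1$. A pricing call then maximizes a linear function $w$ over $X$.

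We arrange that exactly one facet of $\operatorname{conv}X$ is violated. Its coefficients contain $kr$ random digits, and a call uncovers only a bounded number of them on average. The nesting of the digits follows the pattern of [12]. The difficulty is to realize it with small integer columns, against price vectors that are completely unrestricted.

### 4.1. A hidden facet

Let $k,r\ge2$ be integers, and put $K=(kr+1)^8$ and $M=2rK$. For $i\le k$ and $l\le r$, draw independent uniform digits $s_{il}\in\{1,\dots,K\}$. Define

$$\rho_{il}=\sum_{j\le l}s_{ij}M^{r-j},\qquad g_l=r+1-l,\qquad p_{il}=g_l\,(1,\rho_{il})\in\mathbb Z^2 .$$

Then $g_l\rho_{il}\le M^r$, and $\rho_{il}$ determines $s_{i1},\dots,s_{il}$. We call $i$ the *direction* and $l$ the *level*.

**Lemma 4.1.** *Fix $\pi\in\mathbb R^2$, a direction $i$, and $0\le j<l'<l\le r$. Conditionally on $s_{i1},\dots,s_{ij}$, the event*

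$$\pi^Tp_{il}>\max\{0,\ \pi^Tp_{il'}\}\tag{1}$$

*has probability at most $K^{-(l'-j)}$.*

**Proof:** Write $\pi=(z,\eta)$. Fix also the digits after level $l'$, and hence the number

$$\sigma=\rho_{il}-\rho_{il'}\in(0,\,2KM^{r-l'-1}].$$

With $\phi=z+\eta\rho_{il}$, condition (1) says that $\phi>0$ and $(g_{l'}-g_l)\phi<g_{l'}\eta\sigma$. So $\eta>0$ and

$$0<\rho_{il'}+\sigma+z/\eta<r\sigma\le M^{r-l'}.$$

Since $\rho_{il'}$ is a multiple of $M^{r-l'}$, at most one value of it qualifies. □

**Definition 4.1.** A *hiding family* consists of a fixed matrix $\Pi\in\mathbb Z^{(k+1)\times d}$ and a random finite set $X\subset\mathbb Z^d$. Every unit vector is, up to sign, a column of $\Pi$. The set $X$ is the union of a *core* $X_0$, of level $0$, and nonempty *layers* $X_{il}$. We require the following.

a. The core is fixed, and its affine hull is $\ker\Pi$. The relative interior of $\operatorname{conv}X_0$ contains a point $o$ with $2o$ integer.

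b. Every $x\in X_{il}$ has $\Pi x=g_l(e_i+\rho_{il}e_{k+1})$. The layer is determined by $s_{i1},\dots,s_{il}$ and an independent random variable of its own. This variable and $s_{il}$ are the *data* of the layer.

c. Fix $w$, $i$ and $0\le j<l\le r$, and condition on the data of $X_{i1},\dots,X_{ij}$. Then, with probability at most $K^{-(l-j-1)/4}$, the maximum of $w$ over $X_{il}$ strictly exceeds its maximum over $X_0\cup X_{i1}\cup\dots\cup X_{i,l-1}$.

We let the oracle break ties first by lowest level and then lexicographically. Write $\rho=(\rho_{1r},\dots,\rho_{kr})$.

**Lemma 4.2.** *For a hiding family, an algorithm with fixed input and at most $kr/2$ calls outputs $\rho$ with probability at most $(kr+1)^{-kr/2}$.*

**Proof:** We may fix the random choices of the algorithm and assume that it makes exactly $T=\lfloor kr/2\rfloor$ calls. Label each answer by the layer, or the core, that contains it. There are at most $(kr+1)^T$ label sequences.

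Fix one of them. Consider the run in which every call is answered by the lexicographically first maximizer in the set with the prescribed label. Whenever the true run has these labels, the two runs coincide.

At any moment of this run, let $j_i$ be the highest level prescribed so far in direction $i$. The next price vector depends only on the data of the layers $X_{il}$ with $l\le j_i$. Suppose that the next label is $(i,l)$ with $l>j_i$. It can be the true label only if the event in (c) occurs. That event has conditional probability at most $K^{-(l-j_i-1)/4}$, and it is determined by the data exposed once $j_i$ has been raised to $l$.

At the end, $kr-\sum_ij_i$ digits are independent of the output and must be guessed. Multiplying the conditional probabilities shows that this label sequence occurs together with a correct output with probability at most $K^{-(kr-T)/4}$. Summing over the sequences gives at most

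$$(kr+1)^{T-2(kr-T)}\le(kr+1)^{-kr/2}.\qquad\square$$

We now turn a hiding family with entries of absolute value at most $U$ into an LP. The polytope $Q=\operatorname{conv}X$ is full-dimensional by (a), (b) and $r\ge2$.

A valid inequality that is tight at $o$ is tight on $\ker\Pi$. It therefore has the form $(z,\eta)^T\Pi x\le0$, where $(z,\eta)$ belongs to the cone

$$C=\{(z,\eta):\ z_i+\eta\rho_{il}\le0\ \text{ for all } i,l\}.$$

The facets through $o$ correspond to the extreme rays of $C$. Since $\rho_{il}$ increases with $l$, the only extreme ray with $\eta>0$ is spanned by $(-\rho,1)$. Call this facet $F^*$.

Every facet not containing $o$ has an integer description $w_F^Tx\le\beta_F$ with

$$\|w_F\|_\infty\le\Delta:=(2dU)^d,$$

and its slack at $o$ is at least $1/2$.

Let $v$ be a signed unit vector with $\Pi v=e_{k+1}$, and put

$$\varepsilon=\frac1{4\Delta},\qquad b=(o+\varepsilon v,\ 1),\qquad y^*=\big(\Pi^T(-M^re,1),\ -\varepsilon/2\big).\tag{2}$$

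The point $o+\varepsilon v$ violates $F^*$ and no other facet. Moreover, $A^Ty^*<0$ and $b^Ty^*=\varepsilon/2$. Neither $b$ nor $y^*$ depends on the random data.

A basis certificate yields a valid inequality that is violated by $o+\varepsilon v$ and tight at $d$ affinely independent points. This inequality defines $F^*$, and so reveals $\rho$. Lemma 4.2 now gives the following.

**Lemma 4.3.** *If a hiding family with entries of absolute value at most $U$ exists in dimension $m-1$, then every algorithm that solves the conversion problem with probability at least $1/2$ needs more than $kr/2$ calls in the worst case.*

In both families below, the entries of $b$ and $y^*$ have $O(\lambda)$ bits.

### 4.2. Columns with polynomially large entries

Let $m$ be large and $U\ge m^3$. Put

$$k=\lfloor d/2\rfloor,\qquad q=d-k,\qquad G=\lfloor U^{1/4}\rfloor,\qquad r=\Big\lfloor\frac{m\log U}{400\log(m\log U)}\Big\rfloor .$$

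Then $M^r\le(kr+1)^{9r}<G^q$ and $3(r+1)qG\le U$.

Denote the last $q$ unit vectors of $\mathbb R^d$ by $f_0,\dots,f_{q-1}$. Define $\Pi e_i=e_i$ for $i\le k$ and $\Pi f_h=G^he_{k+1}$. The vectors $\kappa_h=Gf_h-f_{h+1}$, $0\le h\le q-2$, span $\ker\Pi$. Let $Z$ consist of the vectors $\pm q\kappa_h$.

Let $a_{il}$ have the entry $g_l$ in position $i$, the base-$G$ digits of $g_l\rho_{il}$ in the last $q$ positions, and zeros elsewhere. Define

$$X_0=2(r+1)Z,\qquad X_{il}=a_{il}+2(r+1-l)Z .$$

All entries have absolute value at most $U$. Properties (a) and (b) hold with $o=0$.

To prove (c), fix $w$ and put

$$\eta=w^Tf_{q-1}/G^{q-1},\qquad \tilde w_h=w^Tf_h-\eta G^h,\qquad \omega=\max_{x\in Z}w^Tx.$$

We have $\tilde w_{q-1}=0$ and $G\tilde w_h=\tilde w_{h+1}+w^T\kappa_h$. Summing absolute values gives $(G-1)\sum_h|\tilde w_h|\le\omega$. With $\pi=(w_i,\eta)$ it follows that

$$\Big|\max_{x\in X_{il}}w^Tx-\pi^Tp_{il}-2(r+1-l)\omega\Big|\le\omega,\qquad \max_{x\in X_0}w^Tx=2(r+1)\omega .$$

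The advantage $2\omega$ of a lower level absorbs both error terms. So $X_{il}$ can beat $X_0$ and $X_{i,l-1}$ only if (1) holds with $l'=l-1$. For $l\ge j+2$, Lemma 4.1 gives (c), and for $l=j+1$ there is nothing to prove. Lemma 4.3 yields the first lower bound.

**Theorem 4.1.** *For all sufficiently large $m$ and all $U\ge m^3$, every randomized algorithm that solves the conversion problem with probability at least $1/2$ needs*

$$\Omega\Big(\frac{m^2\log U}{\log(m\log U)}\Big)$$

*calls in the worst case. Hence Theorem 3.1 is optimal up to a constant factor for $m^3\le U\le2^m$.*

### 4.3. Columns with entries 0 and 1

The last argument placed the deep layers almost inside the convex hull of the shallow ones. This is impossible for 0/1 vectors, each of which is easily singled out by a price vector. We therefore make the shallow layers much *more numerous* than the deep ones. We also write each $p_{il}$ as a sum of random shares, as in additive secret sharing, so that a price vector cannot filter the levels by their bits.

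**Codes.** Let $0\le x<2^q$ have binary digits $x_h$. Draw independent uniform signs $\xi_0,\dots,\xi_{q-2}$, and put $\xi_{-1}=\xi_{q-1}=0$. For $0\le h<q$, take a group of nine coordinates, each of *weight* $2^h$. Set a uniformly random subset of

$$D_h=4+x_h+2\xi_h-\xi_{h-1}\in\{1,\dots,8\}$$

of them to one. The resulting 0/1 vector is a *code* of $x$. Its *value*, the weighted sum of its entries, is $x+4(2^q-1)$.

Fix $q_1,q_2\ge2$, and let $\mathcal D$ be the set of integer pairs in $[0,2^{q_1})\times[0,2^{q_2})$. A code of a pair consists of independent codes of its two entries, and its value is a pair.

**Lemma 4.4.** *There is an absolute constant $\delta>0$ such that every linear function $w$ on codes has a vector $\pi\in\mathbb R^2$ with the following property. Let $v\in\mathbb Z^2$ satisfy $|v_a|\le\delta2^{q_a-1}$ for $a=1,2$. Let $x$ be uniform in $\mathcal D$. Given $x$, draw independently a code $E$ of $x$ and a code $E'$ of $x+v$, reduced modulo $(2^{q_1},2^{q_2})$. Then, with probability at least $3\delta$,*

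$$x+v\in\mathcal D\quad\text{and}\quad w(E')-w(E)\ge\pi^Tv.$$

**Proof:** First consider one entry of the pair. Let $\bar w_h$ be the mean coefficient of $w$ on group $h$, and let $\sigma_h$ be the Euclidean norm of the deviations from this mean. Put

$$\pi=\bar w_{q-1}/2^{q-1},\qquad\tilde w_h=\bar w_h-\pi2^h,\qquad\gamma_h=2\tilde w_h-\tilde w_{h+1}\quad(h\le q-2).$$

Since $\tilde w_{q-1}=0$, we have $\|\tilde w\|\le\|\gamma\|$. Moreover, $w(E)=\text{const}+\pi x+Y(E)$, where

$$Y(E)=\sum_h\tilde w_h(x_h-\tfrac12)+\sum_h\gamma_h\xi_h+\sum_h\zeta_h$$

and $\zeta_h$ is the sum of the deviations over the subset chosen in group $h$. Given $x$ and $\xi$, the $\zeta_h$ are independent with mean zero. They satisfy $|\zeta_h|\le3\sigma_h$, and their variances are $D_h(9-D_h)\sigma_h^2/72\ge\sigma_h^2/9$.

Now add the expressions for the two entries. Let $\sigma^2$ be the total of $\|\gamma\|^2+\sum_h\sigma_h^2$, and put $Y=Y(E')-Y(E)$. Both encoded pairs are uniform, so $\mathbb EY=0$. Conditioning on $x$ shows that $\mathbb EY^2\ge\sigma^2/9$.

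Each of the sums making up $Y$ has independent, or conditionally independent, centred terms whose squared bounds add up to at most $9\sigma^2$. The triangle inequality in $L^4$ therefore gives $\mathbb EY^4=O(\sigma^4)$.

If $\sigma=0$, then $Y=0$. Otherwise Hölder's inequality and $\mathbb EY=0$ give

$$\Pr(Y\ge0)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge4\delta$$

for an absolute constant $\delta\le 1/4$. Finally, $x+v\notin\mathcal D$ has probability at most $\delta$. □

**Shares.** Call $p\in\mathbb Z^2$ *admissible* if $0\le p_a\le\delta2^{q_a-1}$ for $a=1,2$. Given an integer $t$, define a distribution $\mu_p$ on 0/1 vectors with $t+1$ blocks.

- The first $t$ blocks are independent codes $E_1,\dots,E_t$ of independent uniform pairs.
- The *closing block* holds the binary digits of the pair $\sum_f\mathrm{value}(E_f)-p$. It has $q_a+\lceil\log 5t\rceil$ positions for entry $a$, with weights $-2^h$.

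The pair in the closing block is nonnegative and fits into these positions. The whole vector has value $p$.

**Lemma 4.5.** *Every linear function $w$ on these vectors has $\pi_1,\dots,\pi_t\in\mathbb R^2$ with the following property. Suppose that $p$ is admissible and $\theta:=\mu_p(w\ge\tau)\ge\exp(-\delta^2t)$. Then there is an index $f$ such that*

$$\mu_{p'}(w\ge\tau)\ge\delta\theta\quad\text{for every admissible } p' \text{ with } \pi_f^Tp'\ge\pi_f^Tp .$$

**Proof:** Obtain $\pi_f$ from Lemma 4.4, applied to $w$ on block $f$. Let $\mathcal H$ be the event $w\ge\tau$ under $\mu_p$. Conditioning the product law of $(E_1,\dots,E_t)$ on $\mathcal H$ gives a law at relative entropy $\ln(1/\theta)\le\delta^2t$ from it. By superadditivity of relative entropy and Pinsker's inequality [4], some $E_f$ has a conditional law within total variation distance $\delta$ of its unconditional law.

Put $v=p'-p$. Replace $E_f$ by a fresh code of its pair plus $v$, reduced as in Lemma 4.4, and form the closing block for $p'$. Unconditionally, the new vector has law $\mu_{p'}$.

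On the event of Lemma 4.4 the closing block is unchanged, and $w$ changes by at least $\pi_f^Tv\ge0$. That event depends only on $E_f$ and fresh randomness. So it has probability at least $2\delta$ given $\mathcal H$. □

**Packing the directions.** Giving every direction its own $t+1$ blocks would need too many coordinates. We let the directions share coordinates through the lines of an affine plane. Disjoint recovery sets are obtained in a similar way in coding theory [7].

Let $t$ be a power of two and $k=t^2$. Identify the directions with the points of the affine plane of order $t$, and number its parallel classes $1,\dots,t+1$. Put $r=\lfloor c_1t/\log t\rfloor$, with the constant $c_1>0$ so small that

$$K^{-2r}\ge\exp(-\delta^2t).\tag{3}$$

Choose $q_1=O(\log t)$ and $q_2=O(t)$ so that all possible $p_{il}$ are admissible.

The coordinates of $\mathbb R^d$ are as follows.

- Each position belonging to the second entry, in each of the $t+1$ blocks, receives one coordinate. If the position has weight $\omega$, its column in $\Pi$ is $\omega e_{k+1}$.
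- A *slot* is one of the $9q_1$ positions of the first entry in a code, or a position of the first entry in the closing block. A slot of weight $\omega$ receives one coordinate for every point $i$, with column $-\omega e_i$, and one for every line $L$, with column $\omega\sum_{i\in L}e_i$.
- Each coordinate so far receives a mirror coordinate with the negated column.
- Any further coordinates have zero columns.

There are $O(\log t)$ slots, so $O(t^2\log t)$ coordinates suffice.

For each direction $i$, define a linear map $\varphi_i$ on share vectors. It copies the bits of the second entry to their coordinates. A bit of the first entry in block $f$ is copied, within its slot, to the line of class $f$ through $i$ and to all points of that line except $i$.

Two lines through $i$ have no other common point, so $\varphi_i$ maps 0/1 vectors to 0/1 vectors. The contributions of the other points cancel against the line. Hence a vector of value $p$ is mapped to a vector $x$ with $\Pi x=p_1e_i+p_2e_{k+1}$.

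Let

$$X_0=\{x\in\{0,1\}^d:\ \Pi x=0\},$$

and let $X_{il}$ be the image under $\varphi_i$ of $N_l=K^{2(r-l)}$ independent samples from $\mu_{p_{il}}$. Property (b) is clear.

**Property (a).** Since $\Pi e=0$, the core is symmetric about $o=e/2$. It contains $0$, so it remains to show that it spans $\ker\Pi$.

Let $\Pi'$ be the matrix of the original coordinates, before mirrors and padding. Its kernel is spanned by vectors with entries $0,\pm1$. Indeed, choose one column $\pm e_i$ for each $i\le k+1$, and eliminate all other columns by the following relations.

- A line column is minus the sum of its point columns.
- For $h\ge1$ we have $2^h=1+1+2+\dots+2^{h-1}$, and the terms occur, up to sign, in distinct columns.
- A column $\pm e_i$ equals the chosen one up to sign.

For each such kernel v/ector, place its positive part on the original coordinates and its negative part on the mirrors. This gives a point of $X_0$. These points span $\ker\Pi$ together with the points consisting of one coordinate and its mirror, and the unit vectors with zero column.

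**Property (c).** Fix $w$, $i$ and $l\ge j+2$. Put $J=\lfloor(l-j)/2\rfloor$ and $l'=j+J$. Apply Lemma 4.5 to $w\circ\varphi_i$, which we again denote by $w$. By Lemma 4.1, except with probability $tK^{-J}$, none of $\pi_1,\dots,\pi_t$ satisfies (1). Fix digits for which this is so.

Let $\vartheta=K^{-(l-l')}$ and $\theta=\vartheta/N_l\ge K^{-2r}$. Let $\tau$ be the largest number with $\mu_{p_{il}}(w\ge\tau)\ge\theta$. Then $X_{il}$ contains a point with $w>\tau$ with probability at most $\vartheta$.

By (3), Lemma 4.5 applies. Since (1) fails for its index $f$, one of two cases occurs.

- $\mu_0(w\ge\tau)>0$. Then $X_0$ contains a point with $w\ge\tau$.
- $\mu_{p_{il'}}(w\ge\tau)\ge\delta\theta$. Then $X_{il'}$ contains such a point, except with probability $\exp(-\delta\theta N_{l'})=\exp(-\delta/\vartheta)$. This is at most $\vartheta$ for large $t$.

As $\vartheta\le K^{-J}$ and $K\ge(t+2)^2$, the event in (c) has probability at most

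$$(t+2)K^{-J}\le K^{-J/2}\le K^{-(l-j-1)/4}.$$

For a given large $m$ we can take $t=\Theta(\sqrt{m/\log m})$. Then $kr=\Theta(t^3/\log t)$, and Lemma 4.3 gives the second lower bound.

**Theorem 4.2.** *Even if all columns are 0/1 vectors, every randomized algorithm that solves the conversion problem with probability at least $1/2$ needs $\Omega(m^{3/2}/\log^{5/2}m)$ calls in the worst case.*

### 4.4. Finding a certificate from scratch

With the right-hand side (2) a Farkas certificate is easy to write down. A different right-hand side forces *every* Farkas certificate to reveal $\rho$.

Let $\varrho=\sum_i\rho_{ir}$. Choose an integer vector $v$ with

$$\Pi v=(4,\dots,4,\ 4\varrho+1),\qquad\|v\|_1\le9kM^r,$$

by a fixed rule. Put $\varepsilon=1/(100k\Delta M^r)$, $\bar x=o+\varepsilon v$ and $b=(\bar x,1)$. The point $\bar x$ violates $F^*$, so the LP is infeasible. Facets that do not contain $o$ have slack at least $1/4$ at $\bar x$.

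Let $w^Tx\le\beta$ be valid for $Q$ and violated by $\bar x$. Writing it in terms of the facets gives

$$w=\Pi^T(z,\eta)+\sum_F\nu_Fw_F,\qquad\beta\ge\sum_F\nu_F\beta_F .$$

Here $(z,\eta)\in C$, $\nu\ge0$, and $F$ ranges over the facets not containing $o$. Consequently

$$0<w^T\bar x-\beta\le\varepsilon\Big(\eta+4\sum_i(z_i+\eta\rho_{ir})\Big)-\frac14\sum_F\nu_F .$$

Every term $z_i+\eta\rho_{ir}$ is nonpositive. So $\eta>0$, and we may scale to $\eta=1$. Then $|z_i+\rho_{ir}|<1/4$ and $\sum_F\nu_F<4\varepsilon$.

Thus $w$ is within $4\varepsilon\Delta$ of $\Pi^T(z,1)$ in every coordinate. Take the coordinates whose columns are $\pm e_i$ and $\pm e_{k+1}$. The absolute value of their ratio in $w$ is within $1/2$ of $\rho_{ir}$, so $w$ determines $\rho$.

The input $b$ now depends on the random data, but only through $\varrho$, which takes at most $kM^r$ values. Apply Lemma 4.2 to each of these inputs. With at most $kr/2$ calls, the probability of success is at most

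$$kM^r(kr+1)^{-kr/2}\le(kr+1)^{1+9r-kr/2}.$$

This is below $1/2$ for $k\ge20$.

**Theorem 4.3.** *The lower bounds of Theorems 4.1 and 4.2 also hold, under the same assumptions on the columns, for finding any Farkas certificate of an infeasible LP when none is given. In particular, finding a hyperplane that separates a given exterior point from a 0/1 polytope in $\mathbb R^d$ requires $\Omega(d^{3/2}/\log^{5/2}d)$ calls to an exact linear optimization oracle in the worst case.*

## 5. Dual infeasible linear programs

The dual case is different, although the two cases are symmetric when the matrix is explicit. A Farkas certificate of dual infeasibility is a vector $x^*\ge0$ with $Ax^*=0$ and $c^Tx^*<0$. A basis certificate is a basis together with a column $a_j$ that has negative reduced cost and satisfies $B^{-1}a_j\le0$ [1, Definition 4.1]. This condition mentions only $m+1$ columns.

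Assume that $x^*$ is given together with the columns in its support and their costs, and that the oracle reports the cost of each column it returns. Use Lemma 2.1 to enlarge the support to a set of rank $m$. Then apply [1, Algorithm 4.1] to this explicit subproblem. Its basis certificate is also one for the full problem.

**Theorem 5.1.** *Under these assumptions, a certificate of dual infeasibility can be converted into a basis certificate with at most $2m$ pricing calls.*

## 6. Discussion

With an explicit matrix, basis identification needs at most $m$ ratio tests, whatever the size of the data. With a pricing oracle, Theorem 4.1 shows that the number of calls admits no bound in terms of $m$ alone. Nor can the ratio tests share their work in the worst case. For $m^3\le U\le2^m$, no method improves by more than a constant factor on performing them one at a time.

Three questions remain open.

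The first is the exact order for 0/1 columns, which lies between $m^{3/2}/\log^{5/2}m$ and $m^2$. In Section 4.3 the number of levels is limited by the number of disjoint lines through a point, and going further seems to need a different encoding.

The second concerns the margin. Our hard right-hand sides are exponentially close to the feasible ones. We do not know whether fewer calls suffice when the LP is infeasible by a wide margin.

The third is the cost of finding a certificate from scratch. For that problem we have proved only lower bounds.

## 7. Conclusion

In column generation, a Farkas certificate of primal infeasibility can be converted into a basis certificate with $O(m^2\log(2mU)/\log m)$ pricing calls. For entry bounds between $m^3$ and $2^m$ no method does asymptotically better, and even for 0/1 columns a superlinear number of calls is necessary. A certificate of dual infeasibility, given with its columns, needs at most $2m$ calls.
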